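# The Interaction Order of Diversity in Ensemble Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For squared loss, the diversity of an ensemble can be computed from pairs of members. Wood et al. (2023) extended diversity to other losses and conjectured that pairs no longer suffice. We determine how large the groups must be for the cross-entropy. Take $m$ members, $k$ classes and logits in $[-B,B]$. The least $r$ for which the joint laws of all groups of $r$ members determine diversity, to a fixed additive error, is
$$\min\{\,m,\ Bk^{1/4},\ B^2/\ln B\,\},$$
up to powers of $\ln B$. For fixed $k$, and for $k\ge B^5$, this is correct up to constant factors. The lower bounds come from pairs of ensembles that agree on every small group of members but have different expected loss, so they apply to every measure built from such groups.

## 1. Introduction

Ensemble diversity is usually measured two members at a time. Disagreement, double fault, correlation and the Q-statistic all take this form (Kuncheva and Whitaker, 2003). For squared loss there is a good reason: biases, variances and covariances determine the expected ensemble loss exactly (Ueda and Nakano, 1996).

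Wood et al. (2023) showed that for Bregman losses the expected ensemble loss equals noise, plus average bias, plus average variance, minus a diversity term. That term compares each member with the whole ensemble. In their Section 5.4.3 they conjectured that it cannot be rewritten using pairs alone.

**Motivation:** Ruling out an exact pairwise formula would leave the main issue open. Pairs might give a good approximation, or triples might repair the defect. To know how far the decomposition can be brought towards a covariance form, we need the smallest group size that works.

**Summary of results:** We find this size for the cross-entropy. With few classes it is linear in the logit range. It then grows as the *fourth root* of the number of classes, and stops growing at $B^2/\ln B$.

For example, let $B=\sqrt{m\ln m}$. With a fixed number of classes, groups of size $O(\sqrt{m\ln m})$ suffice. With $m^3$ classes, the groups must contain a constant fraction of the ensemble.

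We also identify a wide regime in which the average diversity of random sub-ensembles is the best possible measure, up to a constant factor in its error.

## Notation

| Symbol | Description |
|---|---|
| $m,k\ge2$ | Numbers of members and classes |
| $\eta_i\in[-B,B]^k$ | Logits of member $i$, with entries $\eta_i^{(j)}$ |
| $\bar\eta$ | Average logits, $\frac1m\sum_i\eta_i$ |
| $q_i,\ \bar q$ | Softmax of $\eta_i$ and of $\bar\eta$ |
| $\psi(\eta)$ | $\ln\sum_j\exp\eta^{(j)}$ |
| $c,C$ | Positive constants, absolute unless stated otherwise |
| $\asymp$ | Equality up to constant factors |
| $\Vert\cdot\Vert$ | Supremum norm |

## 2. Problem Statement: Can Diversity Be Measured in Small Groups?

For the cross-entropy, the centroid combiner of Wood et al. is $\bar q$. Since
$$\mathrm{KL}(\bar q\,\|\,q_i)=\langle\bar q,\bar\eta-\eta_i\rangle+\psi(\eta_i)-\psi(\bar\eta),$$
their diversity term is
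$$\mathrm{Div}=\mathbb E\Big[\frac1m\sum_i\mathrm{KL}(\bar q\,\|\,q_i)\Big]=\frac1m\sum_i\mathbb E\,\psi(\eta_i)-\mathbb E\,\psi(\bar\eta).\tag{1}$$
The expectation is over training, and may also include the test input. We identify an ensemble with the joint law of $(\eta_1,\dots,\eta_m)$. As in their decomposition, any dependence between members is allowed.

**What would count as an answer?** A limitation should cover all measures, including those not yet proposed.

**Definition 1.** A *measure of order $r$* is any real function of the joint laws of all groups of at most $r$ members. Let $\mathcal E_r$ be the least worst-case error with which such a measure approximates $\mathrm{Div}$. The *interaction order* $r_\epsilon$ is the least $r\ge1$ with $\mathcal E_r\le\epsilon$.

All the pairwise measures above have order two, apart from their use of the label. Our lower bounds allow a constant label, so they cover that use too.

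**Known results.** Brown (2009) and Zhou and Li (2010) expand the information in an ensemble into interactions of all orders. Masegosa (2020) and Ortega et al. (2022) obtain pairwise terms in upper bounds on the loss. We know of no earlier determination of the order needed to approximate (1).

A small example already confirms the conjecture for the cross-entropy.

**Example 2 (Star and triangle).** Take three members and four classes. Each member gives logit $B$ to two classes and $-B$ to the others. The favoured pairs are
$$\text{star: }\{1,2\},\{1,3\},\{1,4\};\qquad\text{triangle: }\{1,2\},\{1,3\},\{2,3\}.$$
Apply one uniformly random relabelling of the classes to all three members. In both ensembles, any two members share exactly one favoured class, so the pairwise laws coincide. As $B\to\infty$, equation (1) gives diversity $\ln2+o(1)$ for the star and $2B/3-\ln(3/2)+o(1)$ for the triangle. At $B=5$ the values are about $0.69$ and $2.93$.

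**Our approach.** The first sum in (1) involves one member at a time. We therefore ask how well $\psi(\bar\eta)$ can be approximated by sums of terms that each involve few members.

## 3. A Very Short Introduction to Indistinguishability

Two ensembles are *$r$-wise indistinguishable* if every group of at most $r$ members has the same law in both. A measure of order $r$ must give them the same value. The best it can do is to report the midpoint of the possible diversities. Hence $2\mathcal E_r$ is the supremum of the diversity gap over such pairs.

At a fixed input, such a pair has the same noise, average bias and average variance. *Its diversity gap is therefore also its gap in expected loss.*

Call a function *of order $r$* if it is a finite sum of bounded Borel terms, each depending on at most $r$ members. The following duality is standard (see Bogdanov et al., 2016).

**Lemma 3.** If $F$ is uniformly within $\delta$ of a function of order $r$, then its means under two $r$-wise indistinguishable laws differ by at most $2\delta$. If each member takes finitely many values and no such approximation exists, then some indistinguishable pair has means differing by at least $2\delta$.

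*Proof.* A function of order $r$ has the same mean under both laws, which gives the first claim. For the second, linear programming duality gives a signed measure $\sigma$ with $\|\sigma\|_1=1$ that annihilates all functions of order $r$ and has $\int F\,d\sigma\ge\delta$. Take the laws $2\sigma_+$ and $2\sigma_-$. ∎

## 4. The Interaction Order of Cross-Entropy Diversity

### 4.1 Three regimes

**Theorem 4 (Interaction order).** Fix $\epsilon>0$. For $B\ge3$, put $R=\min\{m,Bk^{1/4},B^2/\ln B\}$. Then
$$\frac{cR}{\ln^4B}\ \le\ r_\epsilon\ \le\ CR\ln^{5/4}B.$$
Moreover,
$$r_\epsilon\asymp\min\Big\{m,\frac{B^2}{\ln B}\Big\}\quad\text{if }k\ge B^5,\qquad\qquad r_\epsilon\asymp\min\{m,B\}\quad\text{for fixed }k.$$
The constants depend only on $\epsilon$, and in the last statement also on $k$.

Appendix C derives this from the error bounds below.

### 4.2 What can be hidden from small groups?

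**Theorem 5 (Lower bounds).** Let $m\ge Cr$, and let $\kappa$ be an integer with $2\le\kappa\le k$.

(a) If $\kappa\le2r^2$, then $\displaystyle\ \mathcal E_r\ge\frac{cB\kappa^{1/4}}{r\ln^{3/2}\kappa}-\ln\kappa$.

(b) If $r^{5/2}\le\kappa\le e^r$, then $\displaystyle\ \mathcal E_r\ge cB\sqrt{\frac{\ln\kappa}{r}}-\ln\kappa$.

The proof is in Appendix A. To see where the fourth root comes from, ignore logarithms. We switch each class, with probability $p$, to a state that can raise its average logit by $\gamma B$. Moment matching makes one switch change the law of $r$ members by only about $\exp(-1/(\gamma^2r))$. A bounded symmetric function of order $r$ can amplify such changes by at most $e^{O(r)}$. Its mean is therefore close to a polynomial in $p$ of degree $(\gamma r)^2$.

The largest average logit, however, responds as soon as $p\approx1/\kappa$. Following that response takes degree $\sqrt\kappa$. Thus $\gamma r$ must be at least $\kappa^{1/4}$.

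### 4.3 What can small groups recover?

**Theorem 6 (Upper bounds).** For all $m,k,B$ and $r\ge1$:

(a) $\displaystyle\ \mathcal E_r\le\min\Big\{B,\ B\sqrt{\frac{\ln k}{2r}},\ \frac{B^2}{4r}\Big\}$.

(b) $\displaystyle\ \mathcal E_r\le\frac{CBk^{1/4}\ln^{5/4}(kr)}{r}$.

(c) For every integer $K\ge2$, $\displaystyle\ \mathcal E_{2r}\le\frac{e^{10B^2/r}}{\sqrt K}+\frac{CBK^{1/4}\ln^{5/4}(Kr)}{r}$.

The proof is in Appendix B. Part (a) is elementary: the average diversity of $r$ members drawn with replacement has error at most twice the stated bound. Part (b) uses a signed combination of terms, and matches Theorem 5(a) up to logarithms. Part (c) first uses a sub-ensemble to select $K$ classes, and then applies (b) to them.

**Corollary 7 (Optimality of sub-ensembles).** If $m\ge Cr$, $k\ge r^{5/2}$ and $B^2\ge Cr\ln(2r)$, then
$$\mathcal E_r\asymp\min\Big\{B,\ B\sqrt{\frac{\ln k}{r}},\ \frac{B^2}{r}\Big\}.$$

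### 4.4 Summary

With enough members and classes, random sub-ensembles are optimal up to constants until $r$ reaches a small multiple of $B^2/\ln B$. At that point the unavoidable error is still of order $\ln B$. Once $r$ is larger by a further constant factor, Theorem 6(c) makes the error tend to zero as $B$ grows.

## 5. Discussion of Related Work

### 5.1 Polynomial approximation

The fixed-$k$ rate reflects the classical $1/r$ rate for approximating $|x|$, due to Bernstein and Jackson. For hard majority votes, a linear order follows from Paturi (1992) and Lemma 3. Our contribution is the dependence on the number of classes, and its saturation.

The closest upper bound is that of Bun, Kothari and Thaler (2021), building on Sherstov (2018). They approximate functions of conjunctions with shared inputs. For an OR of conjunctions their bound contains the fourth root of the number of gates, as does that of Childs et al. (2012). We borrow their plan of expanding the outer function and approximating each term very accurately. Their method needs inner functions that are low-weight sums of conjunctions, and they ask for extensions. Our inner functions are averages, which Lemma 12 lets us handle. That lemma resembles the approximation of $x^N$ in degree about $\sqrt N$ (Newman and Rivlin, 1976). Estimating every average logit by quantum methods (Cornelissen et al., 2022) leads instead to a factor $\sqrt k$. Theorem 6(c) is motivated by the sample size of importance sampling (Chatterjee and Diaconis, 2018).

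On the lower side, Bogdanov et al. (2016) show that constant-depth circuits can distinguish $\Omega(m)$-wise indistinguishable laws over large alphabets. Sherstov (2022) proves near-linear approximate degree for DNF formulas. Those distinguishers can read individual symbols, whereas ours is a smooth convex function of an average. The composition theorem of Pednekar and Podder (2026) concerns disjoint inputs. Here one member supplies an input to every class and is counted once.

Our lower bound uses several known devices. These are moment matching (as in Wu and Yang, 2016), Markov's inequality for OR (Nisan and Szegedy, 1994), nodes at squares (Špalek, 2008), and bounds on homogeneous parts (Sherstov, 2013). Weighing exponentially small errors against coefficient growth is also central to Bun and Thaler (2017).

### 5.2 Averaging probabilities

Wood et al. show that averaging probabilities replaces diversity with a label-dependent term. That term can have much lower order. For a label $y$, the quantity $\ln\sum_iq_i^{(y)}$ is a log-sum-exp over *members*, with arguments in an interval of length $4B$. Equation (4) below, with members in place of classes, approximates it to fixed accuracy with order $O(\sqrt{m\ln B})$. At $B=m$, label-free diversity needs order $\Omega(m)$.

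### 5.3 Future work

Logarithmic factors remain in the middle regime. Our constants are large, so the theorems describe growth rates and do not give useful numbers for small ensembles. They are also worst-case statements. It would be useful to know which training procedures produce dependence of low order.

## 6. Conclusion

For the cross-entropy, no decomposition into groups of bounded size can approximate diversity uniformly as members become more confident. The necessary and sufficient group size is $\min\{m,Bk^{1/4},B^2/\ln B\}$, up to logarithms in general and up to constants at both ends of the range of $k$.

## Appendix A. Proofs for Section 4.2

Put $n=\kappa-1$. We work with sign matrices $z\in\{\pm1\}^{m\times n}$, whose row $z_i$ belongs to member $i$. Let $\theta_0=0$ for even $m$ and $\theta_0=1/m$ for odd $m$. The *attainable* column means are the points of $\theta_0+\frac2m\mathbb Z$ in $[-1,1]$. Define
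$$F(z)=\max\{\theta_0,\bar z^{(1)},\dots,\bar z^{(n)}\},$$
where $\bar z^{(j)}$ is the mean of column $j$.

### A.1 Functions of low order have bounded kernels

**Lemma 8.** Let $\Sigma$ be finite, and let $P:\Sigma^m\to\mathbb R$ be symmetric and of order $r\le m$. There is $h:\Sigma^r\to\mathbb R$ with $\|h\|\le e^{5r}\|P\|$ such that $\mathbb EP=\mathbb Eh(z_1,\dots,z_r)$ under every exchangeable law.

*Proof.* Fix $o\in\Sigma$. Expand $P$ uniquely in products of the indicators $1[z_i=a]$, $a\ne o$, with at most one indicator for each $i$. The degree is at most $r$. By symmetry, the part of degree $s$ has the form
$$P_s(z)=\sum_{i_1<\dots<i_s}p_s(z_{i_1},\dots,z_{i_s}),$$
where $p_s$ is symmetric and vanishes if any argument is $o$.

Replace each $z_i$ independently by $o$ with probability $1-t$. The mean of $P$ becomes $\sum_st^sP_s(z)$, so this polynomial is bounded by $\|P\|$ on $[0,1]$. The unit disc lies in the ellipse $|t|+|t-1|\le3$. Bernstein's growth inequality bounds the polynomial there by $(3+\sqrt8)^r\|P\|$. Cauchy's estimate then gives $\|P_s\|\le6^r\|P\|$.

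For $s\ge1$, take $s$ disjoint blocks of $v=\lfloor m/s\rfloor\ge m/(2s)$ coordinates, and fix $a_1,\dots,a_s\in\Sigma$. For $S\subseteq[s]$, let $z^S$ equal $a_j$ on block $j$ for $j\in S$, and $o$ elsewhere. Then
$$\sum_{S\subseteq[s]}(-1)^{s-|S|}P_s(z^S)=v^sp_s(a_1,\dots,a_s),$$
because only terms that meet every block survive. Hence
$$\binom ms\|p_s\|\le\Big(\frac{em}{s}\Big)^s\Big(\frac2v\Big)^s6^r\|P\|\le(4e)^s6^r\|P\|.$$
Take $h=\sum_{s\le r}\binom msp_s(z_1,\dots,z_s)$. Its norm is at most $(6(1+4e))^r\|P\|\le e^{5r}\|P\|$. ∎

### A.2 Hiding one column

Given a law on attainable means, draw $\theta$ from it, and then draw a uniformly random sign column with mean $\theta$. For two such laws, let $\nu_0,\nu_1$ be the resulting laws of the first $r$ entries. Put $\tau=\|\nu_1-\nu_0\|_1$.

**Lemma 9.** Let $0<a\le e^{-4}$ and $m\ge r/a^2$. Suppose both laws are supported on $|\theta|\le a\sqrt{\ell/r}$ and have the same first $\ell$ moments. Then $\tau\le(e^2a)^\ell$.

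*Proof.* Let $\chi_s(\theta)$ be the mean, given $\theta$, of a product of $s$ distinct entries. Then $\binom ms\chi_s(\theta)$ is the coefficient of $t^s$ in
$$(1+t)^{m(1+\theta)/2}(1-t)^{m(1-\theta)/2}.$$
So $\chi_s$ is a polynomial in $\theta$ of degree at most $s$. The Fourier coefficients of $\nu_0$ and $\nu_1$ therefore agree up to degree $\ell$.

For complex $t$ we have $|1\pm t|\le\exp(\pm\operatorname{Re}t+|t|^2/2)$. The displayed product thus has modulus at most $\exp(m|\theta||t|+m|t|^2/2)$. For $\ell<s\le r$, this is at most $e^{3s/2}$ on the circle $|t|=\sqrt{sr}/(am)$. Cauchy's estimate and $\binom ms\ge(m/s)^s$ give
$$|\chi_s(\theta)|\le\big(e^{3/2}a\sqrt{s/r}\big)^s,\qquad\text{so}\qquad\binom rs\chi_s(\theta)^2\le(e^4a^2)^s.$$
By Cauchy–Schwarz and Parseval, $\tau^2\le4\sum_{s>\ell}(e^4a^2)^s\le(e^4a^2)^\ell$. ∎

### A.3 From one column to many

**Lemma 10.** Let $0<\gamma\le1$, $u\ge1$ and $r\le m$. Let $\pi_0,\pi_1$ be laws on $(-\infty,0]\cup[1,\infty)$ such that $\theta=\theta_0+\gamma x$ is attainable throughout their supports. Define $\tau$ from these two laws of $\theta$. Suppose that

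1. $\pi_0(1)=0$, $\ \pi_1(1)\ge u/(12n)$, and $n\sum_{x>1}x\,\pi_b(x)\le0.01$ for $b=0,1$;
2. $n\tau\le1/2$ and $4e^{5r}(n\tau)^{\sqrt u/10}\le\gamma/100$.

Then $\mathcal E_r\ge B\gamma/100-\ln\kappa$.

*Proof.* Suppose $P$ has order $r$ and $\|P-F\|\le\gamma/100$. Averaging over row permutations, we may take $P$ symmetric. Also $\|P\|\le2$.

For $p\in[0,1]$, draw $x_1,\dots,x_n$ independently from $(1-p)\pi_0+p\pi_1$. Draw the columns independently as in A.2, with means $\theta_0+\gamma x_j$. Then $\mathbb EF=\theta_0+\gamma f(p)$, where $f(p)=\mathbb E\max\{0,x_1,\dots,x_n\}$. Condition 1 gives
$$0\le f\le1.01,\qquad f(0)\le0.01,\qquad f(1/u)\ge1-e^{-1/12}>0.079.$$

The rows are exchangeable, so Lemma 8 gives
$$\mathbb EP=\int h\ d\big(\nu_0+p(\nu_1-\nu_0)\big)^{\otimes n}.$$
The coefficient of $p^s$ has modulus at most $2e^{5r}(n\tau)^s$. By condition 2, discarding all powers above $d=\lfloor\sqrt u/10\rfloor$ changes the value by at most $\gamma/100$. Hence some polynomial $g$ of degree at most $d$ satisfies $|g-f|\le0.02$ on $[0,1]$.

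The range of $g$ on $[0,1]$ has length at most $1.05$. Markov's polynomial inequality gives $|g'|\le1.05d^2$ there, so $g(1/u)-g(0)\le0.0105$. But the bounds on $f$ give $g(1/u)-g(0)\ge0.029$. So $P$ does not exist. By Lemma 3, there are two $r$-wise indistinguishable laws of $z$ whose means of $F$ differ by at least $\gamma/50$.

Give member $i$ the $\kappa$ logits $B(\theta_0,z_i^{(1)},\dots,z_i^{(n)})$. Repeat each coordinate $\lfloor k/\kappa\rfloor$ or $\lceil k/\kappa\rceil$ times to fill $k$ classes. Then
$$0\le\psi(\bar\eta)-BF(z)-\ln\lfloor k/\kappa\rfloor\le\ln(2\kappa).$$
By (1), $2\mathcal E_r\ge B\gamma/50-\ln(2\kappa)$. Finally, $\ln(2\kappa)\le2\ln\kappa$. ∎

### A.4 Matching moments almost on one side

Let a real polynomial $\Pi$ of degree $s\ge2$ have $s$ distinct real roots. By Lagrange interpolation, the weights $w(x)=1/\Pi'(x)$ on its roots annihilate all polynomials of degree at most $s-2$. Normalising the positive and negative parts of $w$ gives laws $\pi_1$ and $\pi_0$. They have disjoint supports and the same first $s-2$ moments.

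**Lemma 11.** For integers $\ell\ge L\ge1$, there are laws $\pi_0,\pi_1$ on the integers in $[-16L\ell,16L\ell]$ with the same first $\ell$ moments and
$$\pi_0(1)=0,\qquad\pi_1(1)\ge\tfrac1{12},\qquad\sum_{x>1}x\,\pi_b(x)\le2\cdot4^{-L}\quad(b=0,1).$$

*Proof.* Take $\Pi(x)=x(x-1)U(x)V(x)$, where
$$U(x)=\prod_{i=1}^{2L}\Big(1+\frac x{i^2}\Big),\qquad V(x)=\prod_{i=L}^{\ell}\Big(1-\frac{x^2}{(16Li)^2}\Big).$$
It has $2\ell+4$ distinct integer roots, all in the stated interval. We use, for $1\le j\le N$,
$$\prod_{i\le N,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(N+j)!\,(N-j)!}{2\,N!^2}\ge\frac12\Big(1+\frac jN\Big)^j\ge\frac12e^{j^2/(2N)}.\tag{2}$$
Also $\sum_{i\ge L}i^{-2}\le2/L$, and $1-y\ge e^{-2y}$ for $0\le y\le1/16$. These give
$$e^{-|x|/(16L)}\le V(x)\le1\qquad\text{for }|x|\le4L^2.\tag{3}$$

*The roots $0$ and $1$.* We have $w(0)=-1$. Since $2\le U(1)\le\sinh(\pi)/\pi<4$, equation (3) gives $1/4\le w(1)\le1$.

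*The roots $-j^2$.* By (2) with $N=2L$, and by (3),
$$|\Pi'(-j^2)|\ge j^2(j^2+1)\cdot\frac{e^{j^2/(4L)}}{2j^2}\cdot e^{-j^2/(16L)}\ge\frac{j^2+1}2.$$
These roots carry total absolute weight less than $3$.

*The roots $x=\pm16Lj$.* Here $|x(x-1)|\ge x^2/2$ and $|U(x)|\ge(8Lj)^{2L}/(2L)!^2$. Apply (2) with $N=\ell$ and divide out the factors with $i<L$, each of which is at most $j^2/i^2$. This gives
$$|V'(x)|\ge\frac{(L-1)!^2}{|x|\,j^{2L-2}}.$$
Using $(2L)!/L!\le(2L)^L$, we obtain $|\Pi'(x)|\ge|x|\,j^2\,16^L/(2L^2)$. Summing over these roots,
$$\sum|x|\,|w(x)|\le8L\,16^{-L}\le2\cdot4^{-L}.$$
They include every root greater than $1$.

Altogether $\|w\|_1\le6$. The positive and negative parts of $w$ have equal mass, which therefore lies in $[1,3]$. Normalising proves the lemma. ∎

### A.5 Proof of Theorem 5

**Part (a).** Assume $m\ge10^6r$, and set
$$L=\lceil\ln\kappa\rceil+4,\qquad\ell=\Big\lceil\frac{100Lr}{\sqrt\kappa}\Big\rceil,\qquad\gamma_0=\frac1{1000L\sqrt{\ell r}}.$$
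We have $5\le L\le6\kappa^{1/6}$. Since $\kappa\le2r^2$, also $L\le\ell\le101Lr/\sqrt\kappa\le606r$. Thus
$$\gamma_0\ge\frac{\kappa^{1/4}}{10050\,L^{3/2}\,r}\ge\frac{2\cdot10^{-6}}{r}\ge\frac2m.$$
Let $\gamma$ be the largest multiple of $2/m$ not exceeding $\gamma_0$. Then $\gamma\ge\gamma_0/2$.

Take the laws of Lemma 11. On their supports,
$$|\theta_0+\gamma x|\le17L\ell\gamma_0\le e^{-4}\sqrt{\ell/r}<1,$$
so these means are attainable. Lemma 9 with $a=e^{-4}$ gives $n\tau\le ne^{-2\ell}\le e^{-\ell}$.

Apply Lemma 10 with $u=n$. Condition 1 holds because $2n4^{-L}\le1/128$. Since $n\ge\kappa/2$, we have $\ell\sqrt n/10\ge35r$. Condition 2 then follows from $4e^{-30r}\le10^{-8}/r\le\gamma/100$. As $L\le9\ln\kappa$, the lemma gives the stated bound.

**Part (b).** If $\kappa$ is below an absolute constant, then so is $r$. The claim then follows from part (a) with two classes, after reducing $c$. So let $\kappa$ be large. Set
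$$\ell=\Big\lfloor\frac{\ln\kappa}{21}\Big\rfloor,\qquad a=e^{-86},\qquad\gamma_0=\frac a2\sqrt{\frac\ell r},$$
and assume $m\ge r/a^2$. Then $(\ln\kappa)/42\le\ell\le r$.

Use the monic polynomial with roots $\ell,0,-1,\dots,-\ell$. Its weights satisfy
$$w(\ell)=\frac{(\ell-1)!}{(2\ell)!},\qquad\sum_{i=0}^\ell|w(-i)|=\sum_{i=0}^\ell\frac1{(\ell+i)\,i!\,(\ell-i)!}\le\frac{2^\ell}{\ell\cdot\ell!}.$$
Normalise, and divide the roots by $\ell$. We get laws on $[-1,0]\cup\{1\}$ with the same first $\ell$ moments. They satisfy $\pi_0(1)=0$ and $\pi_1(1)\ge2^{-\ell}\binom{2\ell}{\ell}^{-1}\ge8^{-\ell}$.

Since $2\ell/m\le\gamma_0$, there is a multiple $\gamma$ of $2\ell/m$ in $[\gamma_0/2,\gamma_0]$. The means $\theta_0+\gamma x$ have modulus at most $2\gamma_0$ and are attainable. Lemma 9 gives $\tau\le e^{-84\ell}\le\kappa^{-2}$.

Condition 1 of Lemma 10 holds with $u=12n8^{-\ell}$. Since $r^2\le\kappa^{0.8}$, we have $u\ge6\kappa^{0.9}\ge100r^2$ for large $\kappa$. Therefore
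$$4e^{5r}(n\tau)^{\sqrt u/10}\le4\Big(\frac{e^5}\kappa\Big)^r\le\frac a{400\sqrt r}\le\frac\gamma{100},$$
again for large $\kappa$. Lemma 10 completes the proof. ∎

## Appendix B. Proofs for Section 4.3

By (1) and Lemma 3, it suffices to approximate $\psi(\bar\eta)$ uniformly by a function of the required order. Throughout this appendix the logits are fixed, and expectations are over auxiliary randomness. In (a) and (b) we treat $\psi(\bar\eta+b)$ for an arbitrary offset $b\in\mathbb R^k$, because (c) needs this.

### B.1 Proof of Theorem 6(a)

Let $\hat\eta$ be the average of $r$ members drawn with replacement, and put $\xi=\hat\eta-\bar\eta$. The function $\mathbb E\psi(\hat\eta+b)$ has order $r$. Let
$$\Delta=\mathbb E\psi(\hat\eta+b)-\psi(\bar\eta+b).$$
Convexity gives $\Delta\ge0$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi^{(j)}}\le e^{\lambda^2B^2/(2r)}$. Moving the expectation inside the logarithm yields $\Delta\le B^2/(2r)$. Also
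$$\Delta\le\mathbb E\max_j\xi^{(j)}\le\min\big\{2B,\ B\sqrt{2\ln k/r}\big\}.$$
Subtracting half the smallest of these bounds from the approximant proves (a). ∎

### B.2 Compressing a Poisson sample

**Lemma 12.** Let $\omega_z$, for $z$ in a finite set, be complex numbers of modulus one. Let $1\le r\le2N$. On probability vectors $\mu$, the function
$$\exp\Big(N\Big(\sum_z\mu(z)\omega_z-1\Big)\Big)$$
is uniformly within $2Ne^{-r^2/(4N)}$ of a polynomial of degree at most $r$ in $\mu$.

*Proof.* Put $\delta=r/(2N)\le1$ and $\rho=e^{-\delta}$. The Möbius map
$$M(v)=\frac{v+\rho}{1+\rho v}=\frac1\rho-\frac{1/\rho-\rho}{1+\rho v}$$
maps the unit circle onto itself. For $|v|<e^\delta$ we have $\operatorname{Re}\frac1{1+\rho v}>\frac12$, so $\operatorname{Re}M(v)<\cosh\delta\le1+\delta^2$.

Let $v_z=M^{-1}(\omega_z)$, and define
$$\Phi(t)=\exp\Big(N\Big(\sum_z\mu(z)M(tv_z)-1\Big)\Big).$$
Our target is $\Phi(1)$. On $|t|<e^\delta$, the function $\Phi$ is analytic and bounded by $e^{N\delta^2}$.

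The power series of the exponent has constant term $N(\rho-1)$, which does not depend on $\mu$. Its other coefficients are linear in $\mu$. Hence the coefficient of $t^s$ in $\Phi$ is a polynomial of degree at most $s$ in $\mu$. By Cauchy's estimate, its modulus is at most $e^{N\delta^2-s\delta}$.

Keep the terms with $s\le r$ and set $t=1$. The error is at most $\delta^{-1}e^{N\delta^2-r\delta}\le2Ne^{-r^2/(4N)}$. ∎

### B.3 Proof of Theorem 6(b)

Put $x_i=(\eta_i+B\mathbf 1)/(2B)\in[0,1]^k$ and $f(y)=\psi(2By+b)/(2B)$. Then $\psi(\bar\eta+b)=2Bf(\bar x)-B$, and $f$ is 1-Lipschitz in the supremum norm. Let $N\ge\max\{3,\ln(2k)\}$ be an integer with $N\ge r$.

**Step 1: few classes at a time.** We use the following result of Buhrman et al. (1999). For $0<\varepsilon\le1/3$, the OR of $k$ bits is uniformly within $\varepsilon$ of a real polynomial of degree $O(\sqrt{k\ln(1/\varepsilon)})$.

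Let $G_j=(b_j+\Gamma_j)/(2B)$, where the $\Gamma_j$ are independent standard Gumbel variables shifted to mean zero. Then $f(y)=\mathbb E\max_j(y_j+G_j)$. Put $G_j'=G_j-\max_lG_l$. For $y\in[0,2]^k$ we have $\max_j(y_j+G'_j)\in[0,2]$, so
$$f(y)=f(0)+\mathbb E\int_0^2\bigvee_{j=1}^k1[y_j+G'_j>t]\,dt.$$
Replace the OR by its approximant with $\varepsilon=1/N$. In the parity basis, each coefficient of this approximant has modulus at most $2$. We obtain
$$\Big|f(y)-f(0)-\sum_{|S|\le d}f_S(y)\Big|\le\frac2N,\qquad d\le C\sqrt{k\ln N},\tag{4}$$
where $f_S$ depends only on the coordinates in $S\subseteq[k]$, and $\|f_S\|\le4$.

**Step 2: a Poisson sample.** Let $\mu_i$ be the product law on $\{0,1\}^k$ with mean $x_i$, and put $\mu=\frac1m\sum_i\mu_i$. Any polynomial of degree $r$ in $\mu$ expands into terms involving at most $r$ members.

Let $W$ be the sum of a Poisson$(N)$ number of independent draws from $\mu$. Its coordinate $W_j$ is Poisson$(N\bar x^{(j)})$. Thus $\mathbb Ee^{\lambda(W_j-N\bar x^{(j)})}\le e^{N\lambda^2}$ for $|\lambda|\le1$. Taking $\lambda=\pm\sqrt{\ln(2k)/N}$ gives
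$$\mathbb E\|W/N-\bar x\|\le2\sqrt{\ln(2k)/N}.$$
Let $Y=(W\bmod2N)/N\in[0,2)^k$. The reduction changes only coordinates that were at distance at least $1$ from $\bar x^{(j)}$, and leaves them at distance at most $2$. Therefore
$$|\mathbb Ef(Y)-f(\bar x)|\le4\sqrt{\ln(2k)/N}.\tag{5}$$

**Step 3: compression.** Expand each $f_S(Y)$ in the characters of $\mathbb Z_{2N}^S$. There are at most $(2k)^d$ sets $S$. Each has at most $(2N)^d$ coefficients, of modulus at most $4$. Thus
$$\sum_Sf_S(Y)=\sum_\zeta a_\zeta e^{\mathrm i\langle\zeta,W\rangle},\qquad\sum_\zeta|a_\zeta|\le4(4kN)^d.$$
Moreover,
$$\mathbb Ee^{\mathrm i\langle\zeta,W\rangle}=\exp\Big(N\Big(\sum_z\mu(z)e^{\mathrm i\langle\zeta,z\rangle}-1\Big)\Big).$$
Apply Lemma 12 to each character and take real parts. With (4) and (5), this gives a function of order $r$ that approximates $f(\bar x)$ with error at most
$$4\sqrt{\frac{\ln(2k)}N}+\frac2N+8N(4kN)^de^{-r^2/(4N)}.\tag{6}$$

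**Step 4: parameters.** Put $\Lambda=\ln(kr)$ and $H=C_1\sqrt k\,\Lambda^{3/2}$, with $C_1$ a large constant. The desired error for $\psi$ is $O(B\sqrt{\Lambda H}/r)$. If $r<H$, part (a) already gives it.

Otherwise take $N=\lfloor r^2/H\rfloor$. Then $H\le r\le N\le r^2$, so $N$ is admissible. Since $d\le C\sqrt{2k\Lambda}$, choosing $C_1$ large ensures
$$\ln\big(8N^2(4kN)^d\big)\le H/4\le r^2/(4N).$$
The last term of (6) is then at most $1/N$, and (6) is $O(\sqrt{\Lambda H}/r)$. Multiplying by $2B$ proves (b). ∎

The terms of these approximants are Borel in $b$, and are bounded when $b$ is bounded.

### B.4 Proof of Theorem 6(c)

Draw $\hat\eta$ as in B.1, and let $\hat q$ be its softmax. Draw classes $J_1,\dots,J_K$ independently from $\hat q$. Put $w_l=\bar q^{(J_l)}/\hat q^{(J_l)}$ and $T=\frac1K\sum_lw_l$. Then
$$\ln\sum_{l=1}^K\exp\Big(\bar\eta^{(J_l)}-\ln\big(K\hat q^{(J_l)}\big)\Big)=\psi(\bar\eta)+\ln T.\tag{7}$$

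Fix the sampled member indices and classes. The left side of (7) is a log-sum-exp of $K$ average logits, with offsets that depend on at most $r$ members. By B.3, it is within $CBK^{1/4}\ln^{5/4}(Kr)/r$ of a function of order $2r$. The probability of drawing these classes depends only on the same $r$ members as the offsets. So averaging over all draws preserves order $2r$.

It remains to bound $|\mathbb E\ln T|$. Given $\hat\eta$, the $w_l$ are independent with mean one. Jensen's inequality and Cauchy–Schwarz give
$$0\le-\mathbb E\ln T\le\mathbb E\frac{1-T}T\le\sqrt{\mathbb E(1-T)^2\;\mathbb ET^{-2}}\le\sqrt{\frac{\mathbb Ew_1^2\;\mathbb Ew_1^{-2}}K}.$$

Write $\hat q^{(j)}=\bar q^{(j)}e^{\xi^{(j)}}/Z$, where $Z=\sum_j\bar q^{(j)}e^{\xi^{(j)}}$. Convexity gives $Z^{-3}\le\sum_j\bar q^{(j)}e^{-3\xi^{(j)}}$. Hoeffding's lemma gives $\mathbb Ee^{\lambda(\xi^{(j)}-\xi^{(j')})}\le e^{2\lambda^2B^2/r}$. Hence
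$$\mathbb Ew_1^2=\mathbb E\sum_j\bar q^{(j)}e^{-\xi^{(j)}}Z\le e^{2B^2/r},\qquad\mathbb Ew_1^{-2}=\mathbb E\sum_j\bar q^{(j)}e^{3\xi^{(j)}}Z^{-3}\le e^{18B^2/r}.$$
Thus $|\mathbb E\ln T|\le e^{10B^2/r}/\sqrt K$. ∎

### B.5 Proof of Corollary 7

The upper bound is Theorem 6(a). For the lower bound, take $c$ from Theorem 5(b) and put
$$v=\min\{\ln k,\ r,\ c^2B^2/(4r)\},\qquad\kappa=\lfloor e^v\rfloor.$$
For large $C$, each of $k$, $\lfloor e^r\rfloor$ and $\lfloor e^{c^2B^2/(4r)}\rfloor$ is at least $\max\{2,r^{5/2}\}$. So Theorem 5(b) applies, and $v/2\le\ln\kappa\le v$. The choice of $v$ gives $\ln\kappa\le\frac c2B\sqrt{\ln\kappa/r}$. Hence $\mathcal E_r\ge\frac c2B\sqrt{v/(2r)}$, which is the claim. ∎

## Appendix C. Proof of Theorem 4

**Upper bounds.** Clearly $r_\epsilon\le m$.

In Theorem 6(c), take $K=\lceil B^2\rceil$ and $r=\lceil20B^2/\ln B\rceil$. The error is $O(B^{-1/2}\ln^{9/4}B)$, which is below $\epsilon$ for large $B$. Theorem 6(a) handles bounded $B$. Hence $r_\epsilon=O(B^2/\ln B)$ for every $k$.

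If $k\le B^4$, Theorem 6(b) gives $r_\epsilon=O(Bk^{1/4}\ln^{5/4}B)$. If $k>B^4$, the term $Bk^{1/4}$ is not the minimum in $R$.

For fixed $k$, use Jackson's theorem: a 1-Lipschitz function on $[-B,B]^k$ is within $C_kB/r$ of a polynomial of total degree $r$. Such a polynomial in $\bar\eta$ has order $r$, so $r_\epsilon=O(B)$.

**Lower bounds.** Let $\alpha>0$ be sufficiently small in terms of $\epsilon$. We show that $\mathcal E_r>\epsilon$ in each of three ranges of $r\ge1$. In all three, $m\ge Cr$.

Suppose $r\le\alpha R/\ln^4B$. Take $\kappa=\min\{k,2r^2\}\le B^5$. Then
$$\frac{B\kappa^{1/4}}r\ge\min\Big\{\frac{Bk^{1/4}}r,\frac B{\sqrt r}\Big\}\ge\frac{\ln^{5/2}B}{\sqrt\alpha}.$$
Theorem 5(a) gives $\mathcal E_r\ge(c\,5^{-3/2}\alpha^{-1/2}-5)\ln B>\epsilon$.

Suppose $k\ge B^5$ and $r\le\alpha\min\{m,B^2/\ln B\}$. Then $r^{5/2}\le k$ and $r\ln(2r)\le3\alpha B^2$, so Corollary 7 applies. Each term in its minimum is at least $\alpha^{-1/2}$, which gives $\mathcal E_r>\epsilon$.

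Finally, suppose $r\le\alpha\min\{m,B\}$. Theorem 5(a) with $\kappa=2$ gives $\mathcal E_r\ge c/\alpha-\ln2>\epsilon$. ∎
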